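# A Single-Recursion Proof of Binary Control Approximation for Continuous-Time Lipschitz ViT Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cheng and Li showed that, in the continuous idealisation of a Vision Transformer with Lipschitz blocks, binary linear controls approximate the flow map of full-precision controls uniformly on compact sets. We give a proof of this theorem that consists of one formula for the binary control and one scalar recursion. The recursion adds a small multiple of the size of the state to the approximation error, and so replaces the separate boundedness, oscillation and stability estimates of the usual arguments. Beyond the existence and uniqueness of the flows, no theorem on differential equations is used. The pre-trained dynamics need only be measurable in time, with integrable Lipschitz constant and integrable value at the origin. For controls with entries in $[-c,c]$, the proof gives $\pm c$ controls with fewer than $2n$ switches per entry and error $O(1/n)$. An example shows that this order cannot be improved in general when $c$ is prescribed.

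**Keywords:** Binary Control · Low-Rank Adaptation · Flow Approximation

## 1 Introduction

Adapting a pre-trained Vision Transformer (ViT) is inexpensive when its weights stay frozen and only a few added matrices are trained, as in Low-Rank Adaptation (LoRA) [7]. Zhang, Cheng and Li [14] regard these matrices as controls and store each entry in a single bit. Their main result, Theorem 2 of [14], justifies this choice in continuous time: if the frozen dynamics are Lipschitz in the state, then binary controls reproduce any full-precision flow map to arbitrary accuracy on a compact set.

The difficulty is that a binary control is not pointwise close to the control it replaces. The two are close only on average. The usual proofs therefore bound the trajectories, show that rapid oscillations cancel along them, and then propagate the remaining error by a stability estimate.

We do these three jobs at once. Divide time into short cells, whose size is measured by $\delta$, and give the binary control the same integral as the original on each cell. For the full-precision and binary trajectories $x$ and $y$, follow the quantity

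$$W=|y-x|+\delta(1+|x|)$$

from one grid point to the next. Let $R$ be the farthest that either trajectory gets, during cell $k$, from the point where $x$ enters that cell. The triangle inequality gives

$$R\le W_k+\delta R,\qquad W_{k+1}\le W_k+3\delta R. \tag{1}$$

These two inequalities are the whole error analysis.

Our contributions are as follows. (1) We prove the theorem of [14] from (1), for Lipschitz dynamics with integrable bounds and for all integrable controls (Section 4.2 and Appendix A). Unbounded controls require a sufficiently large binary level. (2) For bounded controls, the same proof gives explicit switching times and a first-order error bound on the whole state space. (3) We show that this order is optimal for a prescribed binary level (Section 4.3).

## 2 Related Works

**Relaxed and Bang-Bang Controls:** Replacing a convex combination of controls by rapid switching is the classical chattering principle [3, 13]. A textbook route to it passes through the continuity of trajectories under weak convergence of controls [2]. The argument outlined in [14] also belongs to the chattering family: it expands each matrix as a convex combination of binary matrices and runs these one after another.

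**Rounding of Controls:** Sager, Bock and Diehl [10] gave a short constructive proof for mixed-integer control, with an error linear in the mesh size. It combines sum-up rounding, integration by parts and Grönwall's inequality. Manns and Kirches [9] weakened its regularity assumptions. Soltanalian [11] applies this line of work to the input-output maps of quantized residual networks, and obtains first-order rates in depth with a matching lower bound. Thus neither the approximation phenomenon nor its first-order rate is new here.

**Averaging and One-Step Methods:** These are the closest sources of our argument. Matching the integral of a signal by one pulse per cell is pulse-width modulation (see, e.g., [8]). Artstein [1] proves averaging theorems by comparing integrals of vector fields over short intervals. Gonzalez Živanović and Collins [5, Theorem 9] show that controls with equal integrals on a cell have a second-order local error. They use $C^1$ fields, an assumed bound on the solutions, integration by parts and a logarithmic-norm estimate. Freezing the state on each cell is the standard analysis of Euler's method [6], and is used for neural flows in [4]. We borrow the pulses and the freezing. What we add is the closed pair of inequalities (1), which needs no prior bound on the trajectories or their speeds.

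## 3 A Control Framework for Binary Approximation

### 3.1 Dynamics of Controlled ViT Systems

The state is a matrix $x\in\mathbb R^{d\times h}$ of $d$ tokens, and $|\cdot|$ is the Frobenius norm. Write $r_t(x)$ for the frozen residual block $r_t(x,\theta_t)$. Controls $\mathbf A=\{A_t\}$ and $\mathbf B=\{B_t\}$, with $A_t\in\mathbb R^{h\times h}$ and $B_t\in\mathbb R^{d\times h}$, define the system and its flow map

$$\dot x_t=r_t(x_t)+x_tA_t+B_t,\qquad x_0=\xi,\qquad \varphi_{\mathbf A,\mathbf B}(\xi):=x_T. \tag{2}$$

Both $x_tA_t$ and $A_tx_t$ appear in [14]. Our main theorem and its proof hold verbatim for $A_tx_t$ with $A_t\in\mathbb R^{d\times d}$.

We say that a vector field $f$ is *dominated* by $\lambda\in L^1[0,T]$ if $f_t(x)$ is measurable in $t$ and, for almost every $t$ and all $x,x'$,

$$|f_t(0)|\le\lambda_t,\qquad |f_t(x)-f_t(x')|\le\lambda_t|x-x'|. \tag{3}$$

In particular, $|f_t(x)|\le\lambda_t(1+|x|)$. By Carathéodory's theorem [12, Appendix C], for such a field the equation $\dot x_t=f_t(x_t)$ has a unique absolutely continuous solution on $[0,T]$ from each initial state. This is the only result we quote, and it serves only to define the flow maps.

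**Assumption 1.** The field $r$ is dominated by some $\ell\in L^1[0,T]$.

This includes the case of a Lipschitz constant independent of $t$. Given an integrable Lipschitz constant, the condition on $r_t(0)$ costs nothing: if (2) has even one solution for integrable controls, then $r_t(x_t)$ is integrable, and hence so is $r_t(0)$.

The main text of [14] states its theorem informally and defers the details to an appendix, which was not available to us. We therefore assume no continuity in time and treat both prescribed and freely chosen binary levels. Appendix B covers time-dependent levels and locally Lipschitz dynamics.

### 3.2 Challenges of Existing Proofs

Let $x$ and $y$ solve (2) with controls $(\mathbf A,\mathbf B)$ and $(\bar{\mathbf A},\bar{\mathbf B})$. The usual comparison applies Grönwall's inequality to reduce $|y_t-x_t|$ to the oscillatory integral

$$\int_0^t\big[x_s(\bar A_s-A_s)+\bar B_s-B_s\big]\,ds.$$

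This must be small for every $t$ and every initial state in the compact set. One bounds the running integrals of $\bar A-A$ and $\bar B-B$, and then handles the factor $x_s$ by integration by parts, compactness or step approximation. Each option needs uniform information on the trajectories, which takes a further estimate because the fields are unbounded. The proof below never forms this integral.

## 4 Binary Controller Design

### 4.1 Bang-Bang Control with Matching Integrals

**TL;DR:** Two systems that have the same integrals on short cells have nearby flows, and one switch inside each cell is enough to match an integral.

Fix a partition $0=t_0<\dots<t_n=T$ with cells $I_k=[t_k,t_{k+1}]$.

**Lemma 1 (Matching Integrals).** *Let $f$ and $g$ be dominated by $\lambda$, and let $\delta\le 1/2$. Suppose that, for every $k$ and every fixed state $p$,*

$$\int_{I_k}\lambda_t\,dt\le\delta,\qquad \int_{I_k}f_t(p)\,dt=\int_{I_k}g_t(p)\,dt. \tag{4}$$

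*Then the solutions of $\dot x_t=f_t(x_t)$ and $\dot y_t=g_t(y_t)$ with $x_0=y_0=\xi$ satisfy*

$$|y_T-x_T|\le\delta e^{6n\delta}(1+|\xi|).$$

The controller treats the matrix entries separately. For an entry $u:[0,T]\to[-c,c]$, set

$$\bar u_t=\begin{cases}+c,& t_k\le t<\tau_k,\\ -c,& \tau_k\le t<t_{k+1},\end{cases}\qquad \tau_k=\frac{t_k+t_{k+1}}2+\frac1{2c}\int_{I_k}u_t\,dt, \tag{5}$$

and let $\bar u_T$ be the left limit at $T$.

### 4.2 Performance Analysis

The following statement contains Theorem 2 of [14].

**Theorem 1.** *Let Assumption 1 hold, let $K\subset\mathbb R^{d\times h}$ be compact, and let $\varepsilon>0$.*

*(a) Let $\mathbf A,\mathbf B$ be measurable with entries in $[-c,c]$, where $c>0$, and put $S=\int_0^T\ell_t\,dt+(d+h)cT$. For every integer $n\ge 2S$ there are piecewise constant controls $\bar{\mathbf A},\bar{\mathbf B}$, with entries in $\{-c,c\}$ at every time and fewer than $2n$ switches per entry, such that*

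$$|\varphi_{\mathbf A,\mathbf B}(\xi)-\varphi_{\bar{\mathbf A},\bar{\mathbf B}}(\xi)|\le\frac{Se^{6S}}{n}(1+|\xi|)\qquad\text{for all }\xi. \tag{6}$$

*In particular, for large $n$,*

$$\|\varphi_{\mathbf A,\mathbf B}-\varphi_{\bar{\mathbf A},\bar{\mathbf B}}\|_{C(K)}<\varepsilon. \tag{7}$$

*(b) If $\mathbf A,\mathbf B$ are merely integrable, then for every sufficiently large $c$ there are piecewise constant controls with entries in $\{-c,c\}$ that satisfy (7).*

Appendix A proves Lemma 1 and Theorem 1 in full. The idea is that the two systems would make identical increments on a cell if the state were frozen. The error therefore grows only through the motion of the state within the cell, which is of order $\delta(1+|x|)$. Including this term in $W$ makes the recursion homogeneous, and the small factor in (6) is simply the initial value $W_0=\delta(1+|\xi|)$.

### 4.3 Can the Rate Be Improved?

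The short proof loses nothing in the order of approximation. The next result, proved in Appendix C, is not needed for Theorem 1.

**Proposition 1.** *There is a system satisfying Assumption 1, with $d=1$, $h=2$ and constant controls $\mathbf A,\mathbf B$ with entries in $[-1,1]$, such that all $\pm1$ controls with at most $m$ switches per entry satisfy*

$$|\varphi_{\mathbf A,\mathbf B}(0)-\varphi_{\bar{\mathbf A},\bar{\mathbf B}}(0)|\ge\frac1{350(m+1)}.$$

## 5 Comparison with Earlier Proofs

Table 1 lists the steps that each route known to us takes when it is used to prove (7) for bounded controls under Assumption 1. Where a source assumes bounded fields or solutions, that bound must be supplied as an extra step. For [14] we rely on the outline in its Section 4.2.

**Table 1:** Steps in the proofs of (7).

| Route | Binary control | Error analysis |
|---|---|---|
| Chattering [3, 13, 14] | Convex decomposition, unfolded in time | Trajectory bound; oscillation estimate; stability estimate |
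| Weak convergence [2] | A binary sequence, shown to converge weakly | Compactness of the trajectories from $K$; continuity of the control-to-trajectory map |
| Sum-up rounding [9, 10] | Recursive rule, with a bound on its running error | Trajectory bound; integration by parts or a density argument; Grönwall's inequality |
| One-step comparison [1, 5, 6] | Matching cell integrals | Trajectory bound; local error estimate; accumulation of local errors |
| This paper | Formula (5) | The two inequalities (1) |

The one-step comparison is the nearest to ours. It has three stages, each supplying constants to the next, and we merge them into one. Exponential growth still appears, as it must, but only once, when $W_{k+1}\le(1+6\delta)W_k$ is iterated.

The brevity has two costs. The constant $e^{6S}$ is not optimized, and the switching times in (5) need not lie on a prescribed grid, whereas those of sum-up rounding do. The theorem of [14] asks for neither property.

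## 6 Conclusion

For continuous-time ViT systems with Lipschitz dynamics and integrable bounds, binary approximation follows from matching the integral of each control entry on short cells. One recursion controls both the size of the state and the error. For bounded controls it gives a first-order rate in the number of switches, which is optimal at a prescribed binary level. As in [14], the result concerns the continuous idealisation and makes no claim about a network of fixed finite depth.

## A Proof of the Main Theorem

**Proof of Lemma 1.** Put

$$W_k=|y_{t_k}-x_{t_k}|+\delta\,(1+|x_{t_k}|).$$

Fix $k<n$ and let $p=x_{t_k}$. Let $R$ be the largest value of $|x_t-p|$ and $|y_t-p|$ on $I_k$, which is finite by continuity.

Both trajectories enter $I_k$ within $|y_{t_k}-p|$ of $p$. By (3), they move there with speed at most $\lambda_t(1+|p|+R)$. Hence

$$R\le|y_{t_k}-p|+\delta(1+|p|+R)=W_k+\delta R,$$

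and so $R\le2W_k$.

By (4), the increment of $y-x$ over $I_k$ equals

$$\int_{I_k}\big[g_t(y_t)-g_t(p)\big]\,dt-\int_{I_k}\big[f_t(x_t)-f_t(p)\big]\,dt.$$

By (3), this has norm at most $2\delta R$. The term $\delta(1+|x|)$ increases by at most $\delta R$. Hence

$$W_{k+1}\le W_k+3\delta R\le(1+6\delta)W_k.$$

Therefore $|y_T-x_T|\le W_n\le e^{6n\delta}W_0=\delta e^{6n\delta}(1+|\xi|)$. ∎

**Proof of Theorem 1(a).** Put $\lambda_t=\ell_t+(d+h)c$. Since $|xA|\le|x||A|$, this function dominates the field in (2) for all controls with entries in $[-c,c]$. It is positive with integral $S$, so we may cut $[0,T]$ into $n$ cells on each of which its integral is $\delta=S/n\le1/2$.

Define every entry of $\bar{\mathbf A},\bar{\mathbf B}$ by (5). The bound $|u|\le c$ gives $\tau_k\in I_k$, and

$$\int_{I_k}\bar u_t\,dt=c\,(2\tau_k-t_k-t_{k+1})=\int_{I_k}u_t\,dt.$$

Thus, for each fixed $p$, the fields $r_t(p)+pA_t+B_t$ and $r_t(p)+p\bar A_t+\bar B_t$ have the same integral on every cell. Lemma 1 gives (6), and (7) follows because $K$ is bounded. Each entry has at most $2n$ constant pieces. ∎

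**Proof of Theorem 1(b).** Put $\lambda_t=1+\ell_t+|A_t|+|B_t|$ and $S'=\int_0^T\lambda_t\,dt$. Take $n\ge4S'$ cells on each of which $\lambda$ has integral $S'/n$. On each cell, let $\hat A_t,\hat B_t$ be the means of $A,B$ over that cell.

The fields for $(\mathbf A,\mathbf B)$ and $(\hat{\mathbf A},\hat{\mathbf B})$ have equal cell integrals at every fixed state. Both are dominated by $\lambda+|\hat A|+|\hat B|$, whose cell integrals are at most $2S'/n\le1/2$. By Lemma 1, their flow maps differ by at most $(2S'/n)e^{12S'}(1+|\xi|)$. Fix $n$ so that this is below $\varepsilon/2$ on $K$. The controls $\hat{\mathbf A},\hat{\mathbf B}$ are bounded, so part (a) applies to them with tolerance $\varepsilon/2$, for every $c>0$ that bounds their entries. ∎

## B Two Variants of the Hypotheses

**Layer-wise levels.** The controller implemented in [14] uses time-dependent levels, which differ for $\mathbf A$ and $\mathbf B$. More generally, let each entry $u$ satisfy $\alpha_t\le u_t\le\beta_t$ for its own pair of integrable levels. Then (7) holds with $\bar u_t\in\{\alpha_t,\beta_t\}$.

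Indeed, as $\tau$ crosses $I_k$, the continuous function $\int_{t_k}^{\tau}\beta+\int_{\tau}^{t_{k+1}}\alpha$ runs from $\int_{I_k}\alpha$ to $\int_{I_k}\beta$. It therefore equals $\int_{I_k}u$ at some $\tau_k$, where we switch from $\beta$ to $\alpha$. Repeat the proof of part (a) with $\lambda_t=1+\ell_t+(d+h)c_t$, where $c_t$ is the largest absolute value of a level at time $t$.

**Locally Lipschitz dynamics.** Let the controls be as in part (a). Suppose that the full-precision trajectories from $K$ stay in the ball $|x|\le\rho$, and that $r$ satisfies (3) only on the ball $|x|\le\rho+1$. Then (7) still holds.

Let $\pi$ be the nearest-point projection onto the larger ball. It is 1-Lipschitz and fixes $0$, so $r_t\circ\pi$ satisfies Assumption 1, and we apply part (a) to this field. On each cell, the proof of Lemma 1 gives

$$|y_t-x_t|\le2R\le4W_k\le4Se^{6S}(1+|\xi|)/n.$$

For large $n$ this is below $1$ for all $\xi\in K$. The binary trajectories then stay in the interior of the larger ball, where $\pi$ is the identity, so they solve the original equation.

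## C Proof of Proposition 1

The example adapts the classical zigzag obstruction from relaxed control theory (cf. [13]). Write the state as $(v,z)$, and take

$$T=\tfrac16,\qquad r(v,z)=(0,2|v|),\qquad A=\operatorname{diag}(0,1),\qquad B=(0,-1).$$

The full-precision trajectory from the origin is $(0,z^*_t)$ with $z^*_t=1-e^t$. It satisfies $\dot z^*=-|z^*|-1$. A binary trajectory from the origin satisfies

$$\dot v=a_{11}v+a_{21}z+b_1,\qquad \dot z=2|v|+a_{12}v+a_{22}z+b_2,$$

with time-dependent coefficients $a_{ij},b_j\in\{-1,1\}$. All differential inequalities below hold almost everywhere.

*The first coordinate cannot rest.* The function $N=|v|+|z|$ satisfies $\dot N\le4N+2$, so $N\le(e^{2/3}-1)/2<1/2$. Hence $b_1\dot v\ge1/2$. On an interval of length $l$ where $b_1$ is constant, it follows that $|v_t|\ge|t-t^*|/2$, where $t^*$ minimizes $|v|$ on the closure of that interval. The integral of $|v|$ there is at least $l^2/8$. There are at most $m+1$ such intervals, so the Cauchy–Schwarz inequality gives

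$$\int_0^T|v_t|\,dt\ge\frac{T^2}{8(m+1)}.$$

*The second coordinate records this motion.* The difference $w=z-z^*$ satisfies $w_0=0$ and

$$\dot w\ge|v|-|z|+|z^*|\ge|v|-|w|.$$

On any interval where $w<0$, the function $e^{-t}w_t$ is nondecreasing, so $w$ cannot pass from zero to a negative value. Thus $w\ge0$, and $\frac{d}{dt}(e^tw_t)\ge|v_t|$. Since $e^{-1/6}\ge5/6$,

$$w_T\ge e^{-T}\int_0^T|v_t|\,dt\ge\frac{5}{1728(m+1)}\ge\frac1{350(m+1)}.\qquad∎$$
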